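# Sharp Growth of the iBIBO Gain of Networked Mechanical Systems With Constant Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order consensus scheme of Wang and Cheng tolerates arbitrary constant delays because a network transfer matrix is integral-bounded-input bounded-output (iBIBO) stable. We ask how large the corresponding gain is, and how small it can be made by buffering the received data. For a fixed weighted digraph with a spanning tree, we determine the gain for all constant delays, up to factors that depend only on the weighted graph. Suppose that the root agents span $r\ge1$ independent cycles and that the longest delay between them is $T\ge1$. Equal delays give a gain of order $T$, which is the worst possible. Independent delays, uniformly distributed over a range of ratio two, give order $T^{1/r}$ in probability. The least possible order is $T^{1/(2^r-1)}$. It is attained by lengthening $r-1$ of the equal delays by at most $\sqrt T$, and we characterize all delay assignments that attain it. For the adaptive mechanical network, under a standard boundedness assumption, the gain equals the worst-case asymptotic velocity error per unit error in the reference velocity.

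**Keywords:** Second-order consensus, communication delay, networked mechanical systems, iBIBO gain, buffering.

## I. Introduction

Consensus of uncertain mechanical agents can withstand long communication delays. Rendezvous on a digraph is achieved under arbitrary constant delays in [2], [3]. Wang and Cheng [1] obtain second-order consensus, with a nonzero final velocity, by combining a distributed observer with a delay-dependent reference velocity. Their proof rests on the iBIBO stability [3] of the network transfer matrix $G(p)$, which says that bounded perturbations of the agents produce bounded velocities. Their scheme needs known constant delays. They therefore suggest [1, Remark 1] holding each received signal until its age reaches the worst-case delay, as in teleoperation [4].

This suggestion makes the delays design variables, since a signal can also be held longer. It raises the question studied here: *how does the iBIBO gain depend on the delays, and which delays should the buffers produce?*

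Earlier work falls roughly into two groups. The first establishes that agreement survives delays. It covers irregular communication [5], switching topologies [6] and weak connectivity assumptions [7], and the recent paper [8] examines which agreement trajectories are preserved. These results do not identify the order of the gain. The second group is quantitative. Convergence rates of delayed averaging are bounded in [9], and delayed feedback is used to accelerate consensus in [10]. Noise amplification is computed in [11], [12] for protocols in which an agent's own state is also delayed, so that the delay must stay below a stability threshold. To our knowledge, the order of the iBIBO gain for long nonuniform delays has not been determined, nor has its minimum over the delays.

In this paper, we answer both questions for fixed weights and constant delays on a digraph with a spanning tree. Theorem 1 shows that the peak gain and the $H_\infty$ gain are both comparable to one explicit function of the cycle delays. The appearance of cycle delays is expected from the time-shift reduction of Lücken, Pade, Knauer and Yanchuk [13]. Theorem 2 minimizes this function. With $r\ge1$ independent cycles among the roots and a worst-case delay $\bar T\ge1$, the outcome is as follows.

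| Delays after buffering | Order of the gain | $r=2$ | $r=3$ |
|---|---|---|---|
| All equal to $\bar T$ | $\bar T$ | $\bar T$ | $\bar T$ |
| Independent, uniform on $[\bar T,2\bar T]$ | $\bar T^{1/r}$ in probability | $\bar T^{1/2}$ | $\bar T^{1/3}$ |
| Best choice in $[\bar T,\infty)$ | $\bar T^{1/(2^r-1)}$ | $\bar T^{1/3}$ | $\bar T^{1/7}$ |

For $r\ge2$, equalizing the delays is thus the worst choice, and randomizing them is still far from optimal. Theorem 3 shows that the optimal order requires a specific hierarchy of $r$ time scales. Corollary 1 transfers these conclusions to the nonlinear adaptive network.

## II. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the weighted graph. In particular, $C$ never depends on the delays. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The Euclidean norm is $|\cdot|$.

### A. Graph Theory

Consider $n$ agents on a digraph without self-loops. There is an edge $(i,j)$, with weight $w_{ij}>0$ and constant delay $T_{ij}\ge0$, when agent $i$ receives data from agent $j$. Otherwise $w_{ij}=0$. Put $d_i=\sum_jw_{ij}$.

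A *root* is a vertex that every vertex can reach by a directed path. We assume throughout that a root exists, i.e., that the graph has a spanning tree. The roots induce a strongly connected subgraph $(\mathcal V_R,\mathcal E_R)$, and no edge leaves it. Define
$$r=|\mathcal E_R|-|\mathcal V_R|+1 .$$
The case $r=0$ is that of a single leader.

For $r\ge1$, put $T=\max_{e\in\mathcal E_R}T_e$ and fix a cycle basis as follows. Choose a directed cycle of the root subgraph and an edge $e_r$ on it. Extend the rest of this cycle to a spanning tree of the underlying undirected multigraph of the root subgraph. Let $e_1,\dots,e_r$ be the root edges outside the tree. Let $z_a\in\{0,\pm1\}^{\mathcal E_R}$ be the fundamental cycle of $e_a$, oriented along $e_a$. The *cycle delays* $\tau\in\mathbb R^r$ and signed lengths $\ell\in\mathbb Z^r$ are
$$\tau_a=\sum_ez_a(e)T_e,\qquad \ell_a=\sum_ez_a(e). \tag{1}$$
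Here $\ell_r\ge2$. A closed walk that uses $e_a$ exactly $\nu_a$ times, $a=1,\dots,r$, has total delay $\nu\cdot\tau$. Since every root edge lies on a directed cycle, $|\tau|\asymp T$.

We also need a classical fact about lattices, which goes back to Hermite.

*Lemma 1 ([14]):* For every positive definite $r\times r$ matrix $A$, there is a basis $k_1,\dots,k_r$ of $\mathbb Z^r$ with $\prod_jk_j^TAk_j\le2^{r(r-1)/2}\det A$.

### B. Mechanical Systems and the Consensus Scheme

Agent $i$ has configuration $q_i\in\mathbb R^m$, control torque $f_i$ and smooth dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=f_i. \tag{2}$$
We assume the following properties.

*Property 1:* $M_i$ is symmetric and uniformly positive definite, and $\dot M_i-2C_i$ is skew-symmetric.

*Property 2:* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)a_i$ for an unknown constant vector $a_i$.

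*Property 3:* $Y_i$ is bounded, uniformly in $q_i$, when its other arguments are bounded. This holds for manipulators with revolute joints.

With observer weights $b_{ij}>0$ on the same edges, the scheme of [1] is
$$\dot v_i=-\sum_jb_{ij}[v_i-v_j(t-T_{ij})], \tag{3}$$
$$\dot q_{r,i}=\Big(1+\sum_jw_{ij}T_{ij}\Big)v_i-\sum_jw_{ij}[q_i-q_j(t-T_{ij})]+\eta_i, \tag{4}$$
$$s_i=\dot q_i-\dot q_{r,i},\qquad f_i=Y_i\hat a_i-K_is_i,\qquad \dot{\hat a}_i=-\Gamma_iY_i^Ts_i. \tag{5}$$
Equation (5) is the Slotine–Li controller [15], with $Y_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})$ and symmetric positive definite $K_i,\Gamma_i$. We have added an error $\eta_i$, which is zero in [1]. For example, errors $n_{ij}$ in the received positions give $\eta_i=\sum_jw_{ij}n_{ij}$.

The observer is initialized as in [1]. By [1, Lemma 2], the $v_i$ are bounded and converge to a common constant $\bar v$. We place the time origin after the start-up phase, so that the history of $v$ is continuous and that of $q$ is $C^1$.

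### C. The iBIBO Gain

Consider, with zero initial history,
$$\dot x_i=-\sum_jw_{ij}[x_i-x_j(t-T_{ij})]+u_i. \tag{6}$$
Its transfer matrix is $G(p)=(pI+\mathcal D_w-\mathcal W_T(p))^{-1}$, where $\mathcal D_w=\operatorname{diag}(d_i)$ and $\mathcal W_T(p)=[w_{ij}e^{-T_{ij}p}]$. The matrix $H(p)=pG(p)$ maps $u$ to $\dot x$, and also $\int_0^tu$ to $x$.

If $\varphi(p)$ is the Laplace transform of a finite signed measure on $\mathbb R$, let $\|\varphi\|$ be the total variation of that measure. Two-sided transforms are read on the imaginary axis. This norm is submultiplicative, and it equals one for probability measures, including $e^{-tp}$. Define
$$\kappa_\infty=\max_i\sum_j\|H_{ij}\|,\qquad \kappa_2=\sup_{\xi\ne0}\sigma_{\max}(H(\mathrm i\xi)). \tag{7}$$
The *iBIBO gain* $\kappa_\infty$ is the best constant in $\|\dot x\|_\infty\le\kappa_\infty\|u\|_\infty$, with the maximum norm on vectors. The number $\kappa_2$ is the $L_2$ gain. Since $H(\mathrm i\xi)\to I$ as $\xi\to\infty$, we have $1\le\kappa_2\le\sqrt n\,\kappa_\infty$.

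## III. The Gain Under Arbitrary Constant Delays

In this section, we reduce $H$ to a scalar function and estimate that function uniformly in the delays. The first-return decomposition and the stationary excess distribution used below are standard in renewal theory [16]. Lemma 2 is a smoothing estimate of the kind familiar from couplings of random walks [17].

### A. Reduction to a Scalar Function

Fix a root $o$, with unit vector $\mathbf e_o$. Let $P(p)=(pI+\mathcal D_w)^{-1}\mathcal W_T(p)$, and let $P_0$ be $P$ with row $o$ replaced by zero. The entries of $P_0$ are transforms of nonnegative measures whose masses do not depend on the delays. Every vertex reaches $o$, so $P_0(0)$ has spectral radius less than one. Hence $R=\sum_{l\ge0}P_0^l$ satisfies $\|R_{ij}\|\lesssim1$.

If $r=0$, then $P=P_0$ and $H=R\,p(pI+\mathcal D_w)^{-1}$. Since $\|p/(p+d_i)\|\le2$, this gives $\kappa_\infty\lesssim1$.

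Now let $r\ge1$. Run the Markov chain with transition probabilities $w_{ij}/d_i$ from $o$ until its first return. Call the resulting closed walk an *excursion*. Each departure from a vertex $i$ is preceded by an independent exponential holding time of rate $d_i$. Let $S$ be the total holding time, and let $\nu\in\mathbb Z^r$ count the uses of $e_1,\dots,e_r$. Including the edge delays, the excursion lasts
$$Z=\nu\cdot\tau+S,\qquad\text{and}\qquad F(p):=\mathbb Ee^{-pZ}=\mathbf e_o^TPR\,\mathbf e_o .$$
The law of $(\nu,S)$ does not depend on the delays, and the number of steps has a geometric tail. Every root edge is used with positive probability. With $N=(1+|\tau|^2)^{1/2}$, it follows that
$$\mathbb E|\nu|^2+\mathbb ES^2\lesssim1,\qquad \mu:=\mathbb EZ\asymp N,\qquad \mathbb EZ^2\lesssim N^2. \tag{8}$$

Put
$$X(p)=\frac{p}{(p+d_o)(1-F(p))}.$$
Applying the Sherman–Morrison formula to $I-P=(I-P_0)-\mathbf e_o\mathbf e_o^TP$ gives
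$$H=R\,p(pI+\mathcal D_w)^{-1}+X\,R\,\mathbf e_o\mathbf e_o^T\mathcal W_TR\,(pI+\mathcal D_w)^{-1}.$$
Since $\mathbf e_o^TR=\mathbf e_o^T$, we also have $H_{oo}=X$. Therefore
$$\sup_{\xi\ne0}|X(\mathrm i\xi)|\le\kappa_2\lesssim\kappa_\infty\lesssim1+\|X\|. \tag{9}$$

### B. A Resonance Index

Let $A=(I+\tau\tau^T)^{-1}=I-\tau\tau^T/N^2$, so that $\det A=N^{-2}$. For $k\in\mathbb Z^r$, define
$$\omega(k)=\frac{k\cdot\tau}{N^2},\qquad \theta(k)=k-\omega(k)\tau,\qquad Q(k)=k^TAk .$$
Direct expansion gives
$$Q(k)=\omega(k)^2+|\theta(k)|^2=|k|^2-N^2\omega(k)^2. \tag{10}$$
A small $Q(k)$ means that every cycle delay is nearly a whole number of periods at the low frequency $2\pi\omega(k)$. Define
$$J(\tau)=\sup_{k\in\mathbb Z^r\setminus\{0\}}\frac{|\omega(k)|}{Q(k)}=\sup_{k\in\mathbb Z^r\setminus\{0\}}\frac{|k\cdot\tau|}{|k|^2+|k\wedge\tau|^2}, \tag{11}$$
where $|k\wedge\tau|^2=|k|^2|\tau|^2-(k\cdot\tau)^2$.

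Take a basis $k_1,\dots,k_r$ from Lemma 1, ordered so that $\lambda_j=Q(k_j)^{1/2}$ is nondecreasing. With $\omega_j=\omega(k_j)$, we have
$$N\lambda_1\cdots\lambda_r\lesssim1,\qquad |\omega_j|\le J\lambda_j^2. \tag{12}$$
Let $k_1^*,\dots,k_r^*\in\mathbb Z^r$ be the dual basis, and put $\rho(c)=(|c|^2+(c\cdot\tau)^2)^{1/2}$. Then $\rho(k_j^*)^2=k_j^{*T}A^{-1}k_j^*$ is the $j$th diagonal entry of the inverse of the Gram matrix $[k_i^TAk_l]$. Cramer's rule and Hadamard's inequality give
$$\rho(k_j^*)^2\le N^2\prod_{i\ne j}\lambda_i^2\lesssim\lambda_j^{-2}. \tag{13}$$

### C. Smoothing Estimates

For an integer $L\ge1$, let $\Phi_L=L^{-1}\sum_{l=L}^{2L-1}F^l$. This is the transform of a probability measure.

*Lemma 2:* For all $c\in\mathbb Z^r$,
$$\|p\,\Phi_L\|\lesssim L^{-1/2},\qquad \|(1-e^{-(c\cdot\tau)p})\Phi_L\|\lesssim|c|\,L^{-1/2}.$$

*Proof:* The function $F^l$ is $(d_o/(p+d_o))^l$ times the transform of a probability measure. The corresponding gamma density is unimodal, with maximum at most $d_o/\sqrt l$. Thus $\|pF^l\|\le2d_o/\sqrt l$, which proves the first bound. Since $1-e^{-tp}=\int_0^tpe^{-hp}\,dh$, every integrable random variable $W$ satisfies
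$$\|(1-\mathbb Ee^{-pW})\Phi_L\|\lesssim L^{-1/2}\,\mathbb E|W|. \tag{14}$$

The function $\sigma(t)=\|(1-e^{-tp})\Phi_L\|$ is even and subadditive, so it suffices to bound each $\sigma(\tau_a)$. Take a closed walk through $o$ that uses every root edge at least twice. Adding $z_a$ to its edge counts gives a positive integer circulation. By Euler's theorem, this circulation also comes from a closed walk through $o$. Both walks split into excursions, and their delays differ by $\tau_a$. It therefore suffices to bound $\sigma(t_\alpha)$, where $t_\alpha$ is the total delay of a fixed excursion $\alpha$.

Let $\pi_\alpha>0$ be the probability of $\alpha$, and let $F_\alpha=\mathbb E[e^{-pZ}\mid\alpha]$. Write
$$1-e^{-t_\alpha p}=(1-F)+(F-F_\alpha)+(F_\alpha-e^{-t_\alpha p}),$$
and multiply by $\Phi_L$. The first term has norm at most $2/L$, by telescoping. The third has norm $\lesssim L^{-1/2}$, by (14) applied to the holding time of $\alpha$.

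For the second term, take independent excursions $\alpha_0,\dots,\alpha_l$, and let $n_\alpha$ count those equal to $\alpha$. Then
$$F^l(F_\alpha-F)=\mathbb E\Big[\Big(\frac{n_\alpha}{(l+1)\pi_\alpha}-1\Big)\prod_{i=0}^lF_{\alpha_i}\Big].$$
The count $n_\alpha$ is binomial. By the Cauchy–Schwarz inequality, the norm is at most $((l+1)\pi_\alpha)^{-1/2}$. Averaging over $L\le l<2L$ completes the proof. ∎

The next estimate uses the expression
$$\Xi(c)=\sum_{a=1}^rc_a\sinh(\tau_ap)-(c\cdot\tau)p .$$
It is linear in $c\in\mathbb R^r$, and for integer $c$ it has a third-order cancellation.

*Lemma 3:* Let $\Psi$ be a product of three factors, each equal to $\Phi_L$ or $\Phi_{2L}$. For $c\in\mathbb Z^r$,
$$\|\Xi(c)\Psi\|\lesssim\min\{\rho(c)L^{-1/2},\ \rho(c)^3L^{-3/2}\}.$$

*Proof:* The first bound follows from Lemma 2, term by term. For the second, write $h=c\cdot\tau=t_1+\dots+t_M$, where $M=\sum_a|c_a|$ and the list contains $|c_a|$ copies of $\operatorname{sgn}(c_a)\tau_a$. Apply the identity
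$$\sinh(x+y)-\sinh x-\sinh y=\tfrac12e^{-x-y}(e^x-1)(e^y-1)(e^{x+y}-1)$$
with $x=(t_1+\dots+t_{l-1})p$ and $y=t_lp$. Pair each of the three differences with one factor of $\Psi$. By Lemma 2, the product has norm $\lesssim M^2L^{-3/2}$. Summing over $l$ gives
$$\Big\|\Big(\sinh(hp)-\sum_ac_a\sinh(\tau_ap)\Big)\Psi\Big\|\lesssim M^3L^{-3/2}.$$
Moreover, $\sinh(hp)-hp=\frac12\int_0^h(h-t)^2p^3\cosh(tp)\,dt$ and $\|p^3\Psi\|\lesssim L^{-3/2}$. Hence $\|(\sinh(hp)-hp)\Psi\|\lesssim|h|^3L^{-3/2}$. Since $M+|h|\lesssim\rho(c)$, the second bound follows. ∎

### D. The Gain and the Mechanical Network

*Theorem 1:* Let the weighted digraph have a spanning tree, and let the delays be arbitrary nonnegative constants. If $r=0$, then $\kappa_\infty\asymp\kappa_2\asymp1$. If $r\ge1$, then
$$\kappa_\infty\asymp\kappa_2\asymp1+J(\tau).$$

*Proof:* The case $r=0$ was settled in Section III-A. Let $r\ge1$.

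*Upper bound.* We have $\tau/N^2=\sum_j\omega_jk_j^*$. The linearity of $\Xi$ therefore gives
$$p=-\sum_j\omega_j\,\Xi(k_j^*)+N^{-2}\Big[p+\sum_a\tau_a\sinh(\tau_ap)\Big].$$
Put $\rho_j=\rho(k_j^*)\ge1$. For $\Psi$ as in Lemma 3, Lemmas 2 and 3 yield
$$\|p\Psi\|\lesssim\sum_j|\omega_j|\min\{\rho_jL^{-1/2},\rho_j^3L^{-3/2}\}+N^{-1}L^{-1/2}. \tag{15}$$

Let $F_e=(1-F)/(\mu p)$. This is the transform of the probability density $\mathbb P(Z>t)/\mu$ on $t\ge0$, whose mean is $\mathbb EZ^2/(2\mu)\lesssim N$. By (14), there is a power of two $L_*\asymp N^2$ for which
$$\|(1-F_e)\Phi_{L_*}^4\|\le\tfrac12. \tag{16}$$
Since $\Phi_1=F$, telescoping over $L=1,2,4,\dots,L_*/2$ gives
$$X(1-\Phi_{L_*}^4)=X(1-F^4)+\frac1{p+d_o}\sum_L\frac{\Phi_L-\Phi_{2L}}{1-F}\sum_{l=0}^3p\,\Phi_L^l\Phi_{2L}^{3-l}.$$
The first term has norm at most $8$. The quotient $(\Phi_L-\Phi_{2L})/(1-F)$ is a polynomial in $F$ of norm at most $6L$. We insert (15) and split the geometric sums at $L=\rho_j^2$. Using (12) and (13) in the last step, we obtain
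$$\|X(1-\Phi_{L_*}^4)\|\lesssim1+\sum_j|\omega_j|\rho_j^2+\frac{\sqrt{L_*}}N\lesssim1+J. \tag{17}$$

Finally, for $\operatorname{Re}p>0$,
$$X\,[1-(1-F_e)\Phi_{L_*}^4]=X(1-\Phi_{L_*}^4)+\frac{\Phi_{L_*}^4}{\mu(p+d_o)} .$$
The bracket and the right side are transforms of finite measures on $[0,\infty)$. By (16), the bracket has an inverse of the same kind, with norm at most $2$. Hence $X$ is also such a transform, and (17) gives $\|X\|\lesssim1+J$. By (9), $\kappa_\infty\lesssim1+J$.

*Lower bound.* Fix $k\ne0$, and write $\omega=\omega(k)$, $\theta=\theta(k)$ and $\varepsilon=Q(k)^{1/2}$. Changing the sign of $k$ if necessary, assume $\omega\ge0$. We must show $\omega/\varepsilon^2\lesssim\kappa_2$. Let $\varepsilon_0\le1/2$ be a small constant, chosen below. If $\varepsilon\ge\varepsilon_0$, then $\omega/\varepsilon^2\le1/\varepsilon_0\lesssim\kappa_2$.

Suppose that $\varepsilon<\varepsilon_0$. Then $\omega N\ge|k|-|\theta|\ge1/2$. Define
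$$U=2\pi(\omega S-\nu\cdot\theta),\qquad \xi=2\pi\omega-\frac{\mathbb EU}{\mu},\qquad U'=U-\frac{\mathbb EU}{\mu}Z .$$
By (8), $\mathbb EU^2\lesssim\varepsilon^2$ and $\mathbb E(U')^2\lesssim\varepsilon^2$. Also $\mathbb EU'=0$ and $\xi Z=2\pi\,\nu\cdot k+U'$. Since $\nu\cdot k$ is an integer,
$$|1-F(\mathrm i\xi)|=|\mathbb E(1-\mathrm iU'-e^{-\mathrm iU'})|\le\tfrac12\mathbb E(U')^2\lesssim\varepsilon^2 .$$
Furthermore, $|\xi-2\pi\omega|\lesssim\varepsilon/N\le2\varepsilon\omega$. For $\varepsilon_0$ small enough, this gives $\omega\le\xi\le7\omega\le7$. Thus $|X(\mathrm i\xi)|\gtrsim\omega/\varepsilon^2$, and (9) completes the proof. ∎

The gain has an exact meaning for the nonlinear network. Call $\eta$ *admissible* if it is $C^1$, its derivative is bounded, and $\|\eta\|_\infty\le1$.

*Corollary 1:* Consider (2)–(5) on a digraph with a spanning tree, under Properties 1–3. For any constant delays, plant parameters, gains $K_i,\Gamma_i$ and initial data,
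$$\sup_{\eta\text{ admissible}}\ \limsup_{t\to\infty}\ \max_i|\dot q_i(t)-\bar v|_\infty=\kappa_\infty .$$

*Proof:* As in [15], the function $V_i=\frac12s_i^TM_is_i+\frac12(\hat a_i-a_i)^T\Gamma_i^{-1}(\hat a_i-a_i)$ satisfies $\dot V_i=-s_i^TK_is_i$. On the maximal interval of existence, $s_i$ is therefore in $L_2\cap L_\infty$ and $\hat a_i$ is bounded. As in [1], $\Delta q_i=q_i-\bar vt$ satisfies (6) with the bounded input
$$u_i=\eta_i+s_i+\Big(1+\sum_jw_{ij}T_{ij}\Big)(v_i-\bar v).$$
To remove the initial history, multiply $\Delta q$ by a smooth cutoff that vanishes for $t\le0$ and equals one after a short time. This changes the input by a bounded function of compact support.

By Theorem 1, $\dot q$ is bounded, so the solution is global. Then $\dot q_r$ and $\ddot q_r$ are bounded, and Properties 1–3 show that $\dot s$ is bounded. Barbalat's lemma gives $s\to0$. Convolution with a finite measure preserves convergence to zero of bounded signals. Hence $\Delta\dot q-H\eta\to0$, where $H$ acts on each of the $m$ coordinates. This proves that the supremum is at most $\kappa_\infty$.

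Conversely, let $\varepsilon>0$. By the definition of total variation, some smooth compactly supported input of amplitude at most one makes a component of the output of $H$ exceed $\kappa_\infty-\varepsilon$. Let $\eta$ be a sum of disjoint translates of this input, with gaps tending to infinity. Then $\eta$ is admissible. At each translated peak, the contribution of the other translates tends to zero. The limit superior is thus at least $\kappa_\infty-\varepsilon$. ∎

*Remark 1:* The finiteness of $\kappa_\infty$ is the iBIBO property of [3]. Theorem 1 gives its order and shows that delays outside the root subgraph do not affect that order. In particular, the leader-follower gain is bounded uniformly in the delays. In renewal theory, Diophantine conditions are known to control convergence for a fixed distribution (see [18]), and coupling gives explicit upper bounds for spread-out distributions [19]. The estimate here is two-sided and uniform in the delays, which allows us to optimize over them.

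## IV. Optimal Buffering

We now minimize $J$. The first lemma gives a sufficient condition for a small gain. The second is the inequality behind the lower bounds.

*Lemma 4:* Let $y_1,\dots,y_{r-1}\in\mathbb Z^r$ have norms at most $M$, where $M\ge1$. Put $\delta_0=1$, $\delta_j=|y_j\cdot\tau|$ for $1\le j<r$, and $\delta_r=|\tau|$. If $\Theta\ge1$ and
$$\delta_j\le\Theta\,\delta_{j-1}^2,\qquad j=1,\dots,r,$$
then $J(\tau)\le2M^2\Theta$.

*Proof:* Fix $k\ne0$ with $\omega=\omega(k)\ge0$, and let $\theta=\theta(k)$. If $|\theta|\ge1/2$, then $\omega/Q(k)\le1$ by (10).

Otherwise $\omega\delta_r>1/2$. Let $j\ge1$ be the least index with $\omega\delta_j>1/2$. If $j>1$, then $\omega\delta_{j-1}\le1/2$, so $\omega\delta_{j-1}$ is the distance from $\omega\,y_{j-1}\cdot\tau$ to $\mathbb Z$. Since $y_{j-1}\cdot k$ is an integer,
$$\omega\delta_{j-1}\le|y_{j-1}\cdot\theta|\le MQ(k)^{1/2}.$$
If $j=1$, then $\omega\delta_0\le MQ(k)^{1/2}$ follows directly from (10). In both cases,
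$$M^2Q(k)\ge\omega^2\delta_{j-1}^2\ge\omega^2\delta_j/\Theta\ge\omega/(2\Theta).\qquad ∎$$

For the basis of Section III-B, define
$$\Pi_j=N\lambda_1\cdots\lambda_j,\qquad B_j=[k_1,\dots,k_j],\qquad h_j=\det(B_j^TB_j)^{1/2}.$$
Then $\Pi_0=N$, and $\Pi_r\lesssim1$ by (12). Each $h_j^2$ is a positive integer.

*Lemma 5:* For $j=1,\dots,r$,
$$h_j\,\Pi_{j-1}\le(1+rJ)\,\Pi_j^2. \tag{18}$$

*Proof:* The vectors $(A^{1/2}k_i,\,N\omega_i)\in\mathbb R^{r+1}$ have the same Euclidean Gram matrix as the $k_i$. So $h_j$ is the norm of the exterior product of the first $j$ of them. Split each vector into its first $r$ coordinates and its last coordinate, and expand the product. Terms that use the last coordinate twice vanish. By (12),
$$h_j\le\lambda_1\cdots\lambda_j\Big(1+\sum_{i\le j}\frac{N|\omega_i|}{\lambda_i}\Big)\le\lambda_1\cdots\lambda_j\,(1+rJN\lambda_j).$$
Since $N\lambda_j\ge|k_j|\ge1$, the right side is at most $(1+rJ)\Pi_j\lambda_j$. Substituting $\lambda_j=\Pi_j/\Pi_{j-1}$ gives (18). ∎

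*Theorem 2:* Fix a weighted digraph with a spanning tree and $r\ge1$, and let $\bar T\ge1$. The following statements hold for both $\kappa=\kappa_\infty$ and $\kappa=\kappa_2$.

1. Every assignment of constant delays with $T\ge1$ satisfies
$$T^{1/(2^r-1)}\lesssim\kappa\lesssim T .$$
If the delays on the root edges are equal, then $\kappa\asymp T$.

2. Let $r\ge2$ and $B\ge1$. Then
$$\inf\{\kappa:\ \bar T\le T_e\le\bar T+B\text{ for all }e\}\ \asymp\ \Theta:=\max\{\bar T^{1/(2^r-1)},\ \bar T/B^2\}.$$
This order is attained by setting
$$T_{e_a}=\bar T+\beta_a,\qquad \beta_a=\Theta^{-1}(\Theta\bar T)^{2^{a-r}},\qquad a=1,\dots,r-1, \tag{19}$$
and giving every other edge the delay $\bar T$.

3. Let the root delays be independent and uniform on $[\bar T,2\bar T]$, and let $0<\varepsilon<1$. Outside an event of probability $\lesssim\varepsilon^r$,
$$\varepsilon^{r-1}\bar T^{1/r}\lesssim\kappa\lesssim\varepsilon^{-1}\bar T^{1/r}.$$

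*Proof:* By Theorem 1, we may replace $\kappa$ by $1+J$.

*Part 1.* Start from $\Pi_r\lesssim1$ and apply (18) with $h_j\ge1$. Downward induction gives
$$\Pi_j\lesssim(1+J)^{2^{r-j}-1},\qquad j=r,\dots,0. \tag{20}$$
At $j=0$, this is the lower bound. The upper bound follows from (11), which gives $J\le|\tau|$. If the root delays are equal, then $\tau=T\ell$, and the choice $k=\ell$ gives $J\ge T$.

*Part 2.* Any allowed assignment has $\tau=\bar T\ell+b$ with $|b|\lesssim B$. Hence $|\ell\wedge\tau|\lesssim B$, and (11) gives
$$\bar T\le|\ell\cdot\tau|+|\ell\cdot b|\lesssim(1+J)B^2 .$$
Together with Part 1, this proves $1+J\gtrsim\Theta$.

For the assignment (19), put $\beta_r=\bar T$. The $\beta_a$ are nondecreasing, and $\beta_{r-1}=(\bar T/\Theta)^{1/2}\le B$, so the assignment is allowed. We have $\beta_a=\Theta\beta_{a-1}^2$ for $2\le a\le r$. Also $\beta_1\le\Theta$, because $\bar T\le\Theta^{2^r-1}$.

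By the choice of the cycle basis, $\tau_a=\ell_a\bar T+\beta_a$ for $a<r$, and $\tau_r=\ell_r\bar T$. The fixed integer vectors $y_a=\ell_r\mathbf e_a-\ell_a\mathbf e_r$ thus satisfy $y_a\cdot\tau=\ell_r\beta_a$. Since $|\tau|\lesssim\beta_r$, Lemma 4 applies with a constant multiple of $\Theta$. It gives $J\lesssim\Theta$.

*Part 3.* Conditioning on the delays of the tree edges shows that $\tau$ has density at most $\bar T^{-r}$. Also $N\asymp\bar T$. Put $\lambda=\varepsilon\bar T^{-1/r}$.

If $Q(k)\le\lambda^2$ for some $k\ne0$, then $|k|\lesssim\bar T\lambda$ and $|k\wedge\tau|\lesssim\bar T\lambda$. For fixed $k$, the second condition confines $\tau$ to a tube of length $\lesssim\bar T$ and radius $\lesssim\bar T\lambda/|k|$. The probability that such a $k$ exists is therefore
$$\lesssim\sum_{0<|k|\lesssim\bar T\lambda}(\lambda/|k|)^{r-1}\lesssim\bar T\lambda^r=\varepsilon^r .$$
Outside this event, (10) gives $J\le1/\lambda$, and (12) gives $\lambda_r\lesssim(N\lambda^{r-1})^{-1}$. Finally, (18) with $j=r$ gives $1\lesssim(1+J)\lambda_r$. Hence $1+J\gtrsim\bar T\lambda^{r-1}=\varepsilon^{r-1}\bar T^{1/r}$. ∎

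For $B\ge\sqrt{\bar T}$, the added delays (19) are
$$\Theta,\ \Theta^3,\ \Theta^7,\ \dots,\ \Theta^{2^{r-1}-1},\qquad\text{where }\Theta^{2^r-1}=\bar T .$$
The next theorem shows that these time scales occur in every assignment of optimal order.

*Theorem 3:* Fix a weighted digraph with a spanning tree and $r\ge2$. For a sequence of constant delay assignments with $T\to\infty$, the following are equivalent.

1. $\kappa_\infty=O(T^{1/(2^r-1)})$.
2. For each $j=1,\dots,r-1$, there is a bounded sequence of vectors $y_j\in\mathbb Z^r$ such that $|y_j\cdot\tau|$ eventually lies between two positive constant multiples of $T^{(2^j-1)/(2^r-1)}$.

*Proof:* Put $\Theta=T^{1/(2^r-1)}$. In this proof, constants may also depend on the sequence. Under statement 2, Lemma 4 applies with a constant multiple of $\Theta$, and Theorem 1 gives statement 1.

Assume statement 1, so that $1+J\lesssim\Theta$. Inequality (20) bounds each $\Pi_j$ from above. Upward induction in (18), starting from $\Pi_0\asymp\Theta^{2^r-1}$, gives the matching lower bound. Substituting both in (18), we obtain
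$$\Pi_j\asymp\Theta^{2^{r-j}-1},\qquad h_j\lesssim1. \tag{21}$$

For $1\le j<r$, let $O_j=I-B_j(B_j^TB_j)^{-1}B_j^T$. The rank-one determinant formula gives
$$N^2\det(B_j^TAB_j)=h_j^2\,(1+|O_j\tau|^2).$$
Hadamard's inequality bounds the left side above by $\Pi_j^2$. Since $\det(B_r^TAB_r)=N^{-2}$, Fischer's inequality gives $N^{-2}\le\det(B_j^TAB_j)\lambda_{j+1}^2\cdots\lambda_r^2$. This bounds the left side below by $\Pi_j^2/\Pi_r^2$. By (21), $|O_j\tau|\asymp\Theta^{2^{r-j}-1}$ for large $T$.

The matrix $h_j^2O_j$ has integer entries. They are bounded by $h_j^2\lesssim1$, because $O_j$ is an orthogonal projector. Take as $y_{r-j}$ the row of this matrix whose scalar product with $\tau$ is largest in absolute value. Statement 2 follows. ∎

*Remark 2:* The buffers (19) depend on the topology but not on the weights or the plant parameters. They are at most $\sqrt{\bar T}$. By the formula for $\bar v$ in [1, Lemma 2], they change the consensus velocity obtained with equal delays only by a factor $1+O(\bar T^{-1/2})$. They need no arithmetic fine-tuning: by Lemma 4, multiplying each $\beta_a$ by a factor in $[1/2,2]$ leaves the gain $O(\Theta)$.

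*Remark 3:* The results concern the velocity gain of (6) with fixed weights, and the constants are not uniform in the size of the network. Multiplying all weights by $g>0$ has the same effect on both gains as multiplying all delays by $g$. The same laws therefore describe strong coupling with fixed delays, with $gT$ in place of $T$. Under this scaling, a network with $r\ge1$ has bounded gain if and only if $gT$ stays bounded.

## V. An Illustrative Example

Consider three agents with $w_{12}=w_{13}=1/2$ and $w_{21}=w_{31}=1$, so that $r=2$. Let all delays equal $\bar T\ge1$, except that $T_{12}=\bar T+\beta$. Then $\tau=(2\bar T+\beta,\,2\bar T)$ and
$$H_{11}(p)=\frac{p(p+1)}{(p+1)^2-\frac12e^{-2\bar Tp}(1+e^{-\beta p})}.$$

### A. Equal Delays

Let $\beta=0$, and choose $\xi\in(0,\pi/\bar T)$ with $\bar T\xi+\arctan\xi=\pi$. At $p=\mathrm i\xi$, the denominator has modulus $\xi^2$. Hence
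$$\kappa_\infty\ge|H_{11}(\mathrm i\xi)|=\frac{\sqrt{1+\xi^2}}{\xi}>\frac{\bar T}{\pi}.$$

### B. One Buffered Link

For $1\le\beta\le\sqrt{\bar T}$, we have
$$\kappa_\infty\asymp\kappa_2\asymp\frac{\bar T}{\beta^2}+\beta .$$
The upper bound is Lemma 4 with $y_1=(1,-1)$. For the lower bound, $k=(1,1)$ in (11) gives $J\gtrsim\bar T/\beta^2$. Next take $k=(j+1,j)$, with $j$ an integer nearest to $2\bar T/\beta$. Then $|k\wedge\tau|\le\beta/2\le j$, so $J\gtrsim\bar T/j\asymp\beta$.

The two terms have different origins. The buffer detunes the round-trip resonance near the frequency $\pi/\bar T$, but the two cycles come back into phase near $2\pi/\beta$. The two resonances balance at $\beta\asymp\bar T^{1/3}$. In a larger graph, each further cycle can detune the last remaining resonance, which leads to the exponents $1/7$, $1/15$, and so on.

## VI. Conclusion

We have determined, up to constants depending on the weighted graph, the iBIBO gain underlying the consensus scheme of [1], for all constant delays on a digraph with a spanning tree. With a single leader, the gain is bounded uniformly in the delays. With $r\ge1$ independent cycles among the roots and longest root delay $T\ge1$, its order ranges from $T^{1/(2^r-1)}$ to $T$. Equal delays give the upper extreme, and a hierarchy of $r-1$ short additional buffers gives the lower one. The dependence of the constants on the network size, and the corresponding problem for position errors, are not addressed here.

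## References

[1] H. Wang and L. Cheng, "Second-order consensus of networked mechanical systems with communication delays," arXiv:1402.7352, 2014.

[2] E. Nuño, R. Ortega, L. Basañez, and D. Hill, "Synchronization of networks of nonidentical Euler-Lagrange systems with uncertain parameters and communication delays," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] H. Wang, "Consensus of networked mechanical systems with communication delays: A unified framework," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] K. Kosuge, H. Murayama, and K. Takeo, "Bilateral feedback control of telemanipulators via computer network," in *Proc. IEEE/RSJ IROS*, 1996.

[5] A. Abdessameud, I. G. Polushin, and A. Tayebi, "On the synchronization of second-order nonlinear systems with communication constraints," arXiv:1505.01246, 2015.

[6] H. Wang, "Dynamic feedback for consensus of networked Lagrangian systems," arXiv:1707.03657, 2017.

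[7] A. V. Proskurnikov and G. Calafiore, "New results on delay robustness of consensus algorithms," arXiv:2009.02714, 2020.

[8] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[9] K. I. Tsianos and M. G. Rabbat, "The impact of communication delays on distributed consensus algorithms," arXiv:1207.5839, 2012.

[10] H. Moradian and S. S. Kia, "A study on accelerating average consensus algorithms using delayed feedback," arXiv:1912.04442, 2019.

[11] D. Hunt, G. Korniss, and B. K. Szymanski, "Network synchronization in a noisy environment with time delays: Fundamental limits and trade-offs," arXiv:1005.3529, 2010.

[12] Y. Ghaedsharaf, M. Siami, C. Somarakis, and N. Motee, "Performance improvement in noisy linear consensus networks with time-delay," arXiv:1810.08287, 2018.

[13] L. Lücken, J. P. Pade, K. Knauer, and S. Yanchuk, "Reduction of interaction delays in networks," *EPL*, vol. 103, 10006, 2013.

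[14] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[15] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, 1987.

[16] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[17] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.

[18] J.-B. Boyer, "The speed of convergence in the renewal theorem," arXiv:1506.07625, 2015.

[19] J.-B. Bardet, A. Christen, and J. Fontbona, "Quantitative exponential bounds for the renewal theorem with spread-out distributions," arXiv:1504.06184, 2015.
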